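# The price in predictors of performance constraints in sparse regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost-sensitive constrained Lasso fits a linear model while bounding its mean squared error on $L$ groups of interest. In experiments, these constraints tend to enlarge the model. We study how many predictors they cost an efficient method in the worst case.

Suppose that some model with $s$ predictors meets all the thresholds, and that the design matrices satisfy common restricted eigenvalue bounds with ratio $\kappa$. We give a polynomial-time method that uses $O(\kappa s)+L$ predictors and, up to any numerical tolerance, meets the thresholds and matches the overall error of the best such model. Lowering the coefficient of $L$ below one is NP-hard, even for orthogonal designs. With a budget of $k\ge C\kappa s$ predictors, a randomized variant exceeds the thresholds by a relative amount of at most $C\kappa s\log(2+L/k)/k^2$. Improving this by more than an absolute constant is NP-hard when $k/s\le 2^{(\log s)^{1-\eta}}$ and $(1+\eta)k\le L\le s^{O(1)}$, for any fixed $\eta\in(0,1)$. For every polynomial budget, improving it by a factor $s^\eta$ is NP-hard when $L$ is a large enough power of $s$. Out-of-sample guarantees are also proved for sub-Gaussian data.

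## 1 Introduction

Consider a linear regression with $p$ predictors, a sample $(\mathbf y_0,\mathbf X_0)$, and $L\ge1$ groups of interest $(\mathbf y_l,\mathbf X_l)$, which may overlap. If group $l$ has $n_l$ observations, its error is
$$
MSE_l(\beta)=\frac1{n_l}\|\mathbf y_l-\mathbf X_l\beta\|^2 .
$$
The cost-sensitive constrained Lasso (CSCLasso) of Blanquero, Carrizosa, Ramírez-Cobo and Sillero-Denamiel [6] minimizes $MSE_0$ plus an $\ell_1$ penalty, subject to $MSE_l(\beta)\le f_l$ for $l=1,\dots,L$.

The method seeks both a small model and control of every group error, and these aims compete. In the `prostate` example of [6], one constraint raises the number of predictors from five to six. In most of the other experiments there, tighter thresholds give larger models. The theory in [6] does not bound the size of the model. This leads to the following question. If some model with $s$ predictors meets all the thresholds, how many predictors does an efficient method need to meet them, and how close can it come with fewer?

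Table 1 summarizes our answer. The number $\kappa$ is a restricted condition number shared by the design matrices (Section 2.1), $C$ is an absolute constant, and $\eta\in(0,1)$ is arbitrary and fixed.

| Predictors | Relative violation achieved | NP-hard to improve |
|---|---|---|
| $C\kappa s+L$ | none, up to a numerical tolerance | the coefficient of $L$, even if $\kappa=1$ |
| $k\ge C\kappa s$ | $C\kappa s\log(2+L/k)/k^2$ | by more than an absolute constant, if $k/s\le2^{(\log s)^{1-\eta}}$ and $(1+\eta)k\le L\le s^{O(1)}$ |
| $k\ge C\kappa s$ | the same | by a factor $s^\eta$, if $k\le s^{O(1)}$ and $L$ is a large enough power of $s$ |

*Table 1: Worst-case cost of $L$ performance constraints in polynomial time.*

Thus exact compliance costs one predictor per constraint. Approximate compliance is much cheaper: $O(\kappa s)$ predictors meet polynomially many constraints within a relative error $O(\log s/s)$.

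The problem without constraints has a long history. Natarajan [18] proved it NP-hard and analyzed greedy selection. Later guarantees in terms of a condition number [20, 14] led to the $O(\kappa s)$ bound of Axiotis and Sviridenko [4]. Lin, Mirrokni and Woodruff [15] show, under a small-set expansion hypothesis, that the exponent of $\kappa$ cannot be lowered. These algorithms can be applied to weighted sums of the group errors. However, the resulting models must in general be averaged over several weightings, which multiplies the size of the support. Our bound is additive in $L$.

Our rounding tools are known. Askari, d'Aspremont and El Ghaoui [2] use a vertex argument to bound duality gaps of sparse programs by the rank of the data. Reis and Rothvoss [19] use the discrepancy algorithm of Lovett and Meka [17] to sparsify convex combinations. We combine such rounding with a way of tightening the thresholds that produces enough slack to pay for it. The slack comes from the gain of the squared loss at a midpoint, a fact familiar from aggregation [3].

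Known inapproximability results for sparse linear systems and regression [1, 10] do not control the conditioning. Our lower bounds hold for orthogonal designs, where the unconstrained problem is solved by sorting, and they identify the order of the unavoidable violation. To our knowledge, the bounds in Table 1 are new.

Section 2 defines the problem and the algorithm. Section 3 states the upper bounds, the lower bounds and the out-of-sample results. Section 4 concludes, and the Appendix contains the proofs.

## 2 The sparse constrained problem: definition and key aspects

### 2.1 Definition

A vector is *$s$-sparse* if it has at most $s$ non-zero entries. An intercept is treated as an ordinary column. Our benchmark is
$$
\min_\beta\ MSE_0(\beta)\quad\text{s.t.}\quad MSE_l(\beta)\le f_l\ \ (l=1,\dots,L),\qquad \beta\text{ is }s\text{-sparse}. \tag{1}
$$

Write $\|v\|_{(l)}^2=\|\mathbf X_lv\|^2/n_l$. Given a budget $k$, we assume that there are constants $0<\phi\le M$ such that, for $l=0,\dots,L$:

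**(A1)** $\|v\|_{(l)}^2\ge\phi\|v_S\|_1^2/s$ whenever $|S|\le s$ and $\|v_{S^c}\|_1\le\|v_S\|_1$.

**(A2)** $\|v\|_{(l)}^2\le M\|v\|^2$ whenever $v$ is $k$-sparse.

We put $\kappa=M/\phi$. Condition (A1) is the usual compatibility condition for the Lasso [21], and it allows $p>n_l$. Both conditions hold if the Gram matrices $\mathbf X_l'\mathbf X_l/n_l$ have their eigenvalues in $[\phi,M]$. Nothing is assumed about the responses.

The algorithm is given $\phi$ and a tolerance $\xi>0$. Running times refer to the binary length of rational inputs, so $\xi$ may be exponentially small. The value of $C$ may change from line to line.

### 2.2 Computational details

Suppose for now that a target $f_0$ for the overall error is also given, and let
$$
F(\beta)=\max_{0\le l\le L}\{MSE_l(\beta)-f_l-\xi\}.
$$
For $\gamma>0$, consider the convex problem
$$
\min_\beta\ \|\beta\|_1\quad\text{s.t.}\quad F(\beta)\le-\gamma. \tag{2}
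$$
This is the infinite-penalty limit of the CSCLasso considered in [6], with thresholds tightened by $\gamma$.

An approximate solution suffices. Call $\bar\beta$ a *$\gamma$-point* if $F(\bar\beta)\le-\gamma$ and $\|\bar\beta\|_1\le\|\beta\|_1$ for every $\beta$ with $F(\beta)\le-2\gamma$. Let $\operatorname{tail}(\beta)$ be the $\ell_1$ norm of $\beta$ after deleting its $s$ entries of largest magnitude.

**Algorithm 1 (tighten and round).**

1. For $\gamma=\xi/2,\xi,2\xi,\dots$, up to $f_0+\xi$, look for a $\gamma$-point.
2. Select the largest $\gamma$ whose point $\bar\beta$ satisfies
$$
\operatorname{tail}(\bar\beta)^2\le14s\gamma/\phi . \tag{3}
$$
If there is none, report failure.
3. Keep the $s$ largest entries of $\bar\beta$. Replace the rest by a sparse vector of no greater $\ell_1$ norm, so that the inner products with the gradients $\nabla MSE_l(\bar\beta)$ are either
   - (a) unchanged, by moving to a vertex of a polytope, or
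   - (b) nearly unchanged, by discrepancy rounding.

Steps 1 and 3 are specified in the Appendix. When $f_0$ is not given, it is found by bisection.

### 2.3 The role of the tightening parameter

Condition (3) says that the slack $\gamma$ is large enough to pay for rounding the tail. Such slack is available for the following reason. A feasible point with a large tail and a small $\ell_1$ norm is far from the sparse solution, so their midpoint has a smaller error on every group.

**Proposition 1.** *Assume (A1), and let $\beta^*$ be $s$-sparse with $MSE_l(\beta^*)\le f_l$ for $l=0,\dots,L$. Then Steps 1 and 2, which run in polynomial time, do not fail. The selected pair satisfies*
$$
\min_l\|\bar\beta-\beta^*\|_{(l)}^2\le14\gamma .
$$

## 3 Theoretical properties

### 3.1 Number of predictors and accuracy

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let Problem (1) be feasible, with optimal value $f_0$. Assume (A1), (A2) and $k\ge C\kappa s$.*

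*(a) In deterministic polynomial time one can compute a $(k+L)$-sparse $\hat\beta$ with*
$$
MSE_l(\hat\beta)\le f_l+2\xi,\qquad l=0,\dots,L.
$$

*(b) In expected polynomial time one can compute a $k$-sparse $\hat\beta$ with*
$$
MSE_l(\hat\beta)\le\Big(1+\frac{C\kappa s\log(2+L/k)}{k^2}\Big)(f_l+2\xi),\qquad l=0,\dots,L.
$$

In particular, if the Gram matrices have eigenvalues in $[\phi,\kappa\phi]$, a relative violation $\varepsilon$ is reached, up to the tolerance, with
$$
O(\kappa s)+\min\Big\{L,\ O\Big(\sqrt{\kappa s\log(2+L/s)/\varepsilon}\Big)\Big\}
$$
predictors. This number does not depend on $p$ or on the size of the coefficients.

### 3.2 Optimality of the bounds

In this section $\kappa$, $k$ and $L$ are positive integer functions of $s$, computable in time polynomial in $s$. Conditions on them need only hold for large $s$.

The problem $\mathrm{Gap}(\varepsilon)$ takes an instance of (1) whose Gram matrices have all their eigenvalues in a given interval $[\phi,\kappa\phi]$. It asks to distinguish two cases:

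- **Yes:** Problem (1) is feasible.
- **No:** every $k$-sparse $\beta$ has $MSE_l(\beta)>(1+\varepsilon)f_l$ for some $l\ge1$.

If $\mathrm{Gap}(\varepsilon)$ is NP-hard, no polynomial-time method guarantees relative violation $\varepsilon$ with $k$ predictors unless P = NP. No randomized method does so unless NP = RP.

The next result turns linear inequalities into well-conditioned performance constraints.

**Proposition 2.** *Let $a_l'\beta\le b_l$, $l=1,\dots,L$, be rational inequalities with $\|a_l\|\le1$ and $|b_l|\le\sqrt s$. Let $t>0$ be rational with $\kappa t\le\sqrt s$. In polynomial time one can build groups with Gram eigenvalues in a common interval $[\phi,\kappa\phi]$, and thresholds $f_l>0$, such that:*

*(i) if $\|\beta\|^2\le s$ and $a_l'\beta\le b_l$, then $MSE_l(\beta)\le f_l$;*

*(ii) if $a_l'\beta\ge b_l+t$, then $MSE_l(\beta)\ge\big(1+\kappa t^2/(8s)\big)f_l$.*

Our first lower bound matches Theorem 1(b) simultaneously in $\kappa$, $s$, $k$ and $L$.

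**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix $\eta\in(0,1)$ and suppose that*
$$
\kappa\le k/s\le2^{(\log s)^{1-\eta}},\qquad(1+\eta)k\le L\le s^{O(1)} .
$$
*Then $\mathrm{Gap}\big(c\kappa s\log(2+L/k)/k^2\big)$ is NP-hard.*

**Corollary 1.** *Fix $C'\ge1$ and $\eta\in(0,1)$. Unless P = NP, no polynomial-time algorithm attains the error guarantee of Theorem 1(a) with $C's+(1-\eta)L$ predictors, even if $\kappa=1$.*

A different reduction shows that the exponents in Theorem 1(b) remain optimal for every polynomial budget.

**Theorem 3.** *Fix $\eta\in(0,1)$ and suppose that $\kappa s\le k\le s^{O(1)}$. For every sufficiently large integer constant $B$, the problem $\mathrm{Gap}\big(\kappa s^{1-\eta}/k^2\big)$ with $L=s^B$ is NP-hard.*

### 3.3 Out-of-sample behaviour

It is observed in [6] that constraints met on the training set may fail on the test set, especially when $p$ is large. The slack in (3) also controls this effect.

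Let group $l$ consist of $n$ independent draws of a centered vector $(Y,X)$ with law $P_l$, and let $R_l(\beta)=E_{P_l}(Y-X'\beta)^2$. Different groups need not be independent. We assume that, under each $P_l$, the matrix $\Sigma_l=E[XX']$ has its eigenvalues in $[1/\kappa,1]$. We also assume that every linear combination of the entries of $(Y,X)$ has sub-Gaussian norm at most $H$ times its standard deviation.

**Theorem 4.** *(a) Let $f_0,\dots,f_L\in[0,1]$ be given, and suppose that some $s$-sparse $\beta^*$ has $R_l(\beta^*)\le f_l$ for all $l$. Let $\alpha\in(0,1/2)$ and $A=\log(p(L+1)/\alpha)$. There is a constant $C$, depending only on $H$, such that the following holds if $k\ge C\kappa s$ and $n\ge C\kappa^2kA$. With probability at least $1-\alpha$, Algorithm 1(b), with the inputs specified in the proof, returns a $k$-sparse $\hat\beta$ such that, for all $l$,*
$$
R_l(\hat\beta)\le f_l+C\left(\sqrt{\frac{\log((L+1)/\alpha)}n}+\frac{\kappa sA}n+\frac{\kappa s\log(2+L/k)}{k^2}\right). \tag{4}
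$$
*Algorithm 1(a) uses at most $k+L$ predictors and satisfies (4) without the last term.*

*(b) Let $k$ and $L$ be as in Theorem 2, with $\kappa=1$. Unless NP = RP, no $k$-sparse estimator whose sample size and running time are polynomial in $p$ and $L$ guarantees, in the setting of (a) and with probability $2/3$,*
$$
\max_l\{R_l(\hat\beta)-f_l\}\le cs\log(2+L/k)/k^2 .
$$
*Here $c>0$ is absolute. This holds even if the predictors are independent random signs in every group.*

An exhaustive search over supports of size $s$ has a violation that tends to zero with $n$. The last term of (4) is therefore a computational cost.

## 4 Conclusions and extensions

For well-conditioned groups, an efficient method needs $O(\kappa s)$ predictors plus one per constraint to comply exactly, and the coefficient one is optimal. With a budget $k\ge C\kappa s$ it can guarantee a relative violation of order $\kappa s\log(2+L/k)/k^2$. This is optimal up to a constant in the range of Theorem 2, and up to $s^\eta$ in the range of Theorem 3.

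These guarantees concern Algorithm 1, and not the unmodified CSCLasso. Their constants are large and have not been optimized, and we have not tested the method numerically. We leave open whether the constant-factor lower bound extends to all polynomial budgets, and what the trade-off is when some groups are too small to satisfy (A1).

## Appendix: proofs

### Proof of Proposition 1

*Computing $\gamma$-points.* By (A1),
$$
\phi\|\beta^*\|_1^2/s\le\|\beta^*\|_{(1)}^2\le2f_1+2MSE_1(0).
$$
This gives a computable radius $\bar\rho\ge\|\beta^*\|_1$. Let $\psi(\rho)$ be the minimum of $F$ on the $\ell_1$ ball of radius $\rho$. The ellipsoid method [11] finds a point of that ball with value at most $\psi(\rho)+\gamma/4$. Accept $\rho$ if this value is at most $-\gamma$. A rejected radius has $\psi(\rho)>-5\gamma/4$.

If $0$ is accepted, return the origin. If $\bar\rho$ is rejected, return nothing. Otherwise, bisect to find a rejected $\rho_-$ and an accepted $\rho_+>\rho_-$ so close that $\psi(\rho_-)-\psi(\rho_+)\le\gamma/4$. This takes polynomially many steps, since $F$ has a Lipschitz bound of polynomial bit length on the ball of radius $\bar\rho$. Then $\psi(\rho_+)>-2\gamma$, so the point found at $\rho_+$ is a $\gamma$-point.

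*Existence of a passing pair.* Let $\gamma^*=-\psi(\|\beta^*\|_1)$, which lies in $[\xi,f_0+\xi]$. Take any $\gamma$-point $\bar\beta$ with $\gamma>\gamma^*/4$. Put $\Delta=\bar\beta-\beta^*$ and $b=(\bar\beta+\beta^*)/2$.

If $\|\bar\beta\|_1\le\|\beta^*\|_1$, then $F(b)\ge-\gamma^*$. Otherwise $\|b\|_1<\|\bar\beta\|_1$, so $F(b)>-2\gamma$. In both cases $F(b)>-4\gamma$. The identity
$$
MSE_l(b)=\tfrac12MSE_l(\bar\beta)+\tfrac12MSE_l(\beta^*)-\tfrac14\|\Delta\|_{(l)}^2
$$
gives $F(b)\le-\gamma/2-\frac14\min_l\|\Delta\|_{(l)}^2$. Hence
$$
\min_l\|\Delta\|_{(l)}^2\le14\gamma . \tag{5}
$$

The grid contains some $\gamma\in(\gamma^*/4,\gamma^*/2]$. For this value $\bar\rho$ is accepted, and the $\gamma$-point has $\|\bar\beta\|_1\le\|\beta^*\|_1$. If $S$ is the support of $\beta^*$, it follows that
$$
\operatorname{tail}(\bar\beta)\le\|\Delta_{S^c}\|_1\le\|\Delta_S\|_1 .
$$
Now (A1) and (5) give (3). The selected $\gamma$ is at least this large, so it also satisfies (5). ∎

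### Proof of Theorem 1

By Proposition 1, Step 2 succeeds for every trial target at or above the optimal value of (1). The radius $\bar\rho$ gives an upper bound on that value. Bisection therefore finds a successful target exceeding it by at most $\xi$. In the rest of the proof, $f_0$ denotes this target. We use only $F(\bar\beta)\le-\gamma$ and (3).

Let $u$ be $\bar\beta$ with its $s$ largest entries set to zero, and let $r=\|u\|_1$. We may assume $r>0$. We shall replace $u$ by a vector $v$ and output $\hat\beta=\bar\beta+e$, where $e=v-u$. With $g_l=\nabla MSE_l(\bar\beta)$,
$$
MSE_l(\hat\beta)\le f_l+\xi-\gamma+g_l'e+\|e\|_{(l)}^2 . \tag{6}
$$

Both constructions will satisfy
$$
\|e\|_1\le2r,\qquad\|e\|_\infty\le32r/k. \tag{7}
$$
Split $e$ into blocks of $k$ entries in decreasing order of magnitude. The Euclidean norm of each block after the first is at most $k^{-1/2}$ times the $\ell_1$ norm of the preceding block. By (A2), (7) and (3),
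$$
\|e\|_{(l)}^2\le M\Big(\sqrt k\,\|e\|_\infty+\frac{\|e\|_1}{\sqrt k}\Big)^2\le\frac{34^2\cdot14\,\kappa s}{k}\,\gamma\le\frac\gamma4, \tag{8}
$$
because $k\ge C\kappa s$.

*Part (a).* Let $h=2r/k$ and $J=\{j:0<|u_j|<h\}$. Consider the vectors $v$ that agree with $u$ outside $J$ and satisfy
$$
0\le\operatorname{sign}(u_j)v_j\le h\ \ (j\in J),\qquad\sum_j\operatorname{sign}(u_j)v_j=r,\qquad g_l'v=g_l'u\ \ (0\le l\le L).
$$
They form a polytope containing $u$. Compute a vertex $v$.

At most $L+2$ coordinates in $J$ lie strictly between their bounds. At most $r/h=k/2$ coordinates have $|v_j|\ge h$. Thus $\hat\beta$ has at most $s+k/2+L+2\le k+L$ non-zero entries. The bounds (7) hold and $g_l'e=0$, so (6) and (8) prove (a).

*Part (b).* We use the partial colouring theorem of Lovett and Meka [17].

> Let $w_i\in\mathbb R^d$ and $c_i\ge0$ satisfy $\sum_i\exp(-c_i^2/16)\le d/16$, and let $\theta>0$ be small. A randomized algorithm, polynomial in the input size and $1/\theta$, finds with probability at least $0.1$ a point $x\in[-1,1]^d$ such that $|w_i'x|\le c_i\|w_i\|$ for all $i$, and $|x_j|\ge1-\theta$ for at least $d/2$ indices.

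Start from $v=u$. While $v$ has $N>k/2$ non-zero entries, perform the following stage, which maintains $\|v\|_1\le r$.

Let $J$ index the $d=\lceil N/2\rceil$ smallest non-zero entries. Each has magnitude at most $2r/N$. Apply the theorem with $\theta=1/(2N)$ to the vectors
$$
w_l=(g_{lj}v_j)_{j\in J},\qquad c_l=4\sqrt{\log(2+64(L+1)/N)},\qquad 0\le l\le L,
$$
and to $(|v_j|)_{j\in J}$ with parameter $0$. The hypothesis holds because $N/64+1\le d/16$ when $k$ exceeds a constant. Repeat the call until it succeeds.

After changing the sign of $x$ if necessary, at least $d/4$ entries are at most $-1+\theta$. Round each $x_j$ down to a multiple of $1/N$, so that these entries become $-1$. Then replace $v_j$ by $(1+x_j)v_j$ for $j\in J$.

This stage does not increase $\|v\|_1$, and it removes at least $N/8$ entries. It changes each entry by at most $2r/N$, and it changes $g_l'v$ by at most $(c_l+1)\|w_l\|$.

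By the Cauchy–Schwarz inequality and (A2), any $k$ entries of $g_l$ have Euclidean norm at most $G_l=2\sqrt{M(f_l+\xi)}$. Since $\lceil d/k\rceil\le3N/k$,
$$
\|w_l\|\le\frac{2r}N\sqrt{\frac{3N}k}\,G_l=\frac{2\sqrt3\,G_lr}{\sqrt{Nk}}.
$$

Read backwards, the successive values of $N$ are at least $(k/2)(8/7)^j$, $j=0,1,\dots$. Summing the geometric series gives (7) and
$$
|g_l'e|\le\frac{CG_lr\sqrt{\log(2+L/k)}}k\le\frac\gamma4+\varepsilon(f_l+\xi),\qquad\varepsilon=\frac{C\kappa s\log(2+L/k)}{k^2}.
$$
The second inequality uses (3) and $\sqrt{\gamma a}\le\gamma/4+a$. The output has at most $s+k/2\le k$ non-zero entries. By (6) and (8),
$$
MSE_l(\hat\beta)\le(1+\varepsilon)(f_l+\xi)-\gamma/2 . \tag{9}
$$
This proves (b). In part (a), inequality (9) holds with $\varepsilon=0$. ∎

### Proof of Proposition 2

Put $G=s/t\ge\kappa\sqrt s$ and $u=a_l'\beta-b_l$. Each group has $p+1$ rows. We specify $Q_l=(p+1)MSE_l$ as a sum of $p+1$ squares, together with $T_l=(p+1)f_l$. Group $0$ is the union of the other groups.

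If $\kappa=1$, take
$$
Q_l(\beta)=\|\beta+Ga_l\|^2+4G^2,\qquad T_l=s+2Gb_l+G^2\|a_l\|^2+4G^2 . \tag{10}
$$
Then $\mathbf X_l'\mathbf X_l=I$ and $Q_l-T_l=\|\beta\|^2-s+2Gu$.

If $\kappa\ge2$, let $g=\lfloor\sqrt{\kappa-1}\rfloor$, so that $\kappa/4\le g^2\le\kappa-1$. Take
$$
Q_l(\beta)=\|\beta\|^2+(gu+G/g)^2,\qquad T_l=s+G^2/g^2 .
$$
Then $\mathbf X_l'\mathbf X_l=I+g^2a_la_l'$ has eigenvalues in $[1,\kappa]$, and $Q_l-T_l=\|\beta\|^2-s+u(2G+g^2u)$.

Under the hypothesis of (i) we have $-2\sqrt s\le u\le0$, so $Q_l\le T_l$ in both cases. If $u\ge t$, then $Q_l-T_l\ge s$. In both cases $0<T_l\le8G^2/\kappa$, which gives (ii). ∎

### Proof of Theorem 2

We construct linear inequalities to which Proposition 2 applies. The construction uses linear forms to distinguish a point mass from a spread-out vector, a device also found in geometric inapproximability [12].

We use the PCP theorem of Dinur, Fischer, Kindler, Raz and Safra [8], restated in [9, Theorem 1.5].

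> For fixed $\eta\in(0,1)$, satisfiability of formulas of size $n$ has a polynomial-time verifier that uses $O(\log n)$ random bits and makes a constant number $q$ of queries to a proof. It has perfect completeness, soundness error $\zeta=2^{-(\log n)^{1-\eta/2}}$, and an alphabet of size polynomial in $1/\zeta$.

Throughout, $n$ is large.

*The basic system.* Each random string defines a test $i$. Let $\mathcal A_i$ be its set of accepted local assignments, so that $|\mathcal A_i|\le n$. Introduce variables $x_{i,a}$ for $a\in\mathcal A_i$, and $x_{j,\sigma}$ for each proof position $j$ and symbol $\sigma$. Impose
$$
x\ge0,\qquad\sum_ax_{i,a}=1,\qquad\sum_\sigma x_{j,\sigma}=1,\qquad x_{i,a}\le x_{j,a_j}\ \text{ if test $i$ reads position $j$}. \tag{11}
$$
An equation counts as two inequalities.

Identify each $\mathcal A_i$ with a subset of a field $\mathbb F$ whose size is a power of two in $[n,2n)$. Let $Z\ge n$ be a fixed power of $n$ that bounds the numbers of variables and inequalities in (11), and also the number of triples $(i,b,b')$ with $b,b'\in\mathbb F$. Set $s=Z^{10}$ and $W=Z^4$. This determines $\kappa$, $k$ and $L$.

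*Additional predictors.* Choose integers $N$ and $m=d^2$, and a family $\mathcal T$ of $m$-subsets of $\{1,\dots,N\}$, as follows.

- If $L<16k$, let $m=1$ and $N=\lfloor(1+\eta/2)k\rfloor$. Let $\mathcal T$ consist of all singletons.
- If $L\ge16k$, let $m$ be the largest perfect square with $4^{m+1}k\le L$, and let $N=2m\lceil2k/m\rceil$. Divide $\{1,\dots,N\}$ into blocks of size $2m$. Let $\mathcal T$ consist of all $m$-subsets of each block.

In both cases,
$$
m=O(\log s),\qquad k\le N\le5k,\qquad|\mathcal T|+Z\le L,\qquad\log(2+L/k)\le Cm. \tag{12}
$$
In the second case this uses $|\mathcal T|\le4^mN/2$ and $L/k<4^{(d+1)^2+1}\le4^{5m}$.

Let $\delta$ be the power of $1/2$ in $(s/(8N),s/(4N)]$. Since $1/\delta\le n$, there is a set $U\subset\mathbb F$ of size $\delta|\mathbb F|$. Assign triples $(i,b,b')$ to the indices $e=1,\dots,N$ by cycling through all triples, and define
$$
\rho_e(x)=\sum_{a\in\mathcal A_i:\ ba+b'\in U}x_{i,a}.
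$$
Add variables $z_1,\dots,z_N$ and the inequalities
$$
\frac1{2d}\sum_{e\in T}\big(\rho_e(x)-z_e\big)\le0,\qquad T\in\mathcal T . \tag{13}
$$

The coefficient vector is $\beta=(Wx,z)$. Multiply the inequalities (11) by $W/Z$. As inequalities in $\beta$, they then have normals of length at most one and right-hand sides of magnitude at most $\sqrt s$. The normals in (13) have squared length at most $(m+m^2Z/W^2)/(4m)\le1$. Repeat inequalities until there are exactly $L$. Put $t=d\delta/4$, and note that $\kappa t\le d\le Z\le\sqrt s$.

*Satisfiable formulas.* Let $x$ be the $0/1$ vector of a correct proof, and put $z_e=\rho_e(x)\in\{0,1\}$. In each complete cycle of triples, exactly a fraction $\delta$ of the $z_e$ equal one. So $z$ has at most $s/4+Z$ ones. The vector $\beta$ satisfies all the inequalities and is $s$-sparse. Moreover,
$$
\|\beta\|^2\le W^2Z+s/4+Z\le s .
$$

*Unsatisfiable formulas.* Suppose that a $k$-sparse $\beta$ violates each inequality by less than $t$. Then (11) holds within $tZ/W\le Z^{-2}$. Each vector $(x_{i,a})_a$ or $(x_{j,\sigma})_\sigma$ therefore has sum at least $3/4$ and $\ell_1$ norm at most $2$.

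Let $\tau=\zeta^{1/(2q)}$. Then $\tau\ge2Z^{-2}$, and $\tau/\delta\to0$ by the assumed bound on $k/s$. Call test $i$ *heavy* if some $x_{i,a}\ge\tau$.

At each position $j$, at most $4/\tau$ symbols have $x_{j,\sigma}\ge\tau/2$. Choose one of them uniformly and independently, or any symbol if there is none. The resulting proof passes each heavy test with probability at least $(\tau/4)^q$. By soundness, the fraction of heavy tests is at most $\zeta(4/\tau)^q=4^q\sqrt\zeta=o(1)$.

Now fix a test that is not heavy, and let $b,b'$ be uniform. The events $ba+b'\in U$ are pairwise independent and have probability $\delta$. So $\rho_e(x)$ has mean at least $3\delta/4$ and variance at most $\delta\sum_ax_{i,a}^2\le2\delta\tau$. By Chebyshev's inequality,
$$
P\big(\rho_e(x)<\delta/2\big)\le32\tau/\delta=o(1).
$$

The last incomplete cycle has at most $Z=o(k)$ indices. Hence at least $N-k-o(k)$ indices satisfy both $\rho_e(x)\ge\delta/2$ and $z_e=0$. This number is positive if $L<16k$, and it is at least $N/2$ otherwise. In either case some $T\in\mathcal T$ consists of such indices. Its inequality (13) is violated by at least $m\delta/(4d)=t$, a contradiction.

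*Conclusion.* We have $t\ge ds/(160k)$. By (12), the gap $\kappa t^2/(8s)$ of Proposition 2 exceeds $c\kappa s\log(2+L/k)/k^2$ for an absolute $c>0$. ∎

### Proof of Corollary 1

Take $L=\lceil2C'/\eta\rceil s$ and $k=\lfloor(1-\eta/2)L\rfloor$. The output of the supposed algorithm is then $k$-sparse. Theorem 2 applies with $\eta/2$ in place of $\eta$, and gives an NP-hard problem $\mathrm{Gap}(\varepsilon)$. Running the algorithm with $2\xi\le\varepsilon\min_{l\ge1}f_l$ and checking its output would decide that problem. ∎

### Proof of Theorem 3

We encode an assignment by tables of hash values, and show that tables with few non-zero entries can be decoded. Decoding consistent short lists is also the theme of Barto and Kozik [5]. Here hashing allows lists of any polynomial length.

Take a 3-CNF formula with $n=2^D$ variables and at most $n$ clauses, with $n$ large. Let $s=n^{\lceil87/\eta\rceil}$, and choose a constant $m\ge3$ with $k\le n^m$. Let $\mathbb F$ be the field with $n^8$ elements, and put $\theta=n^{-5}$.

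*Hash functions.* Identify $\mathbb F^n$ with the polynomials of degree less than $n$. Fix an irreducible polynomial $E$ of degree $n$, which can be found in deterministic polynomial time in characteristic two. For $y\in\mathbb F$, define
$$
h_y(\pi)=\big((\pi^{n^j}\bmod E)(y)\big)_{j=0}^{m-1}\in\mathbb F^m .
$$
Guruswami, Umans and Vadhan [13, Theorem 3.3] prove that every $V\subset\mathbb F^n$ with $|V|\le n^m$ satisfies
$$
\sum_y|h_y(V)|\ge\big(|\mathbb F|-(n-1)^2m\big)|V| .
$$
The right-hand side is at least $(1-\theta)|\mathbb F||V|$. Since $n$ is a power of the characteristic, each $h_y$ is additive, as observed in [7]. We need the following consequence.

> **Decoding property.** For every finite measure on at most $n^m$ strings, there are $y$ and a map $g$ such that $g(h_y(\pi))=\pi$ outside a fraction $\theta$ of the mass.

To see this, order the strings by decreasing mass. Let $c_j$ be the fraction of $y$ for which string $j$ shares its hash value with an earlier string. The expansion bound, applied to the first $j$ strings, gives $c_1+\dots+c_j\le\theta j$. Summation by parts shows that the mass-weighted average of the $c_j$ is at most $\theta$. Choose $y$ no worse than average, and let $g$ return the first string with the given hash value. On other values, let it return the first string of the list.

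*The system.* A *view* is one of the maps $h_y$, a coordinate projection, or the projection onto the variables of a clause. Projections are padded with zeros, so every view is an additive map into $\mathbb F^m$. There are at most $n^9$ views.

For a dyadic block $I\subset\{1,\dots,n\}$ and an assignment $\pi\in\{0,1\}^n$, let $\pi_I$ equal $\pi$ on $I$ and zero elsewhere. If $|I|>1$, let $I',I''$ be the halves of $I$.

A *table* for a list of hash values is a non-negative vector of unknowns with total mass one. It has one entry for each tuple of elements of $\mathbb F^m$ of the same length as the list. For all blocks and all views $a,b,a',a''$, introduce the tables

- $\mu_{I,a,b}$ for $\big(a(\pi_I),b(\pi_I)\big)$;
- $\nu_{I,a',a''}$ for $\big(a'(\pi_{I'}),a''(\pi_{I''})\big)$;
- $\lambda_{I,a',a'',a,b}$ for the values of $a',a,b$ at $\pi_{I'}$ and of $a'',a,b$ at $\pi_{I''}$;
- $\mu_a$ for $a(\pi)$.

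We require the natural images of $\lambda_{I,a',a'',a,b}$ to equal
$$
\mu_{I',a',a},\quad\mu_{I',a',b},\quad\mu_{I'',a'',a},\quad\mu_{I'',a'',b},\quad\nu_{I,a',a''},\quad\mu_{I,a,b}.
$$
The first five images are marginals. The last is obtained by adding the values on the two halves. For the full block $I$, we also require the first marginal of $\mu_{I,a,b}$ to equal $\mu_a$.

Some entries are deleted, that is, replaced by the constant zero. For $I=\{i\}$, the table $\mu_{I,a,b}$ keeps only the entries arising from $\pi_i\in\{0,1\}$. For the full block and a clause view $b$, it keeps only the entries whose second component satisfies the clause.

Each image identity, including each total mass condition, equates sums over disjoint sets with target entries. Implement every such sum by a balanced binary tree of non-negative auxiliary variables. Every resulting equation has at most three variables, with coefficients $\pm1$. Within one image identity, each variable occurs in at most two equations. The whole system has polynomial size.

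*Satisfiable formulas.* A satisfying assignment makes every table a point mass. There are $O(n^{37})$ tables and image identities, and each contributes $O(m\log n)$ non-zero variables. So the system has a $0/1$ solution with at most $Z=n^{38}$ ones.

*Decoding a sparse approximate solution.* Let $1\le K\le n^m$. Suppose that a vector with at most $K$ non-zero entries satisfies the system within $\omega=\theta/(12K)$. We show that the formula is satisfiable.

Replace the vector by its positive part. Each equation then holds within $4\omega$. In one image identity, at most $2K+1$ equations contain a non-zero term. Hence every image identity holds within $12K\omega=\theta$ in $\ell_1$ norm.

We claim that each block $I$ of size $2^j$ has a view $a$ and a map $g$, from $\mathbb F^m$ to assignments supported on $I$, such that
$$
\mu_{I,a,b}\{(u,w):w\ne b(g(u))\}\le e_j\quad\text{for every view }b, \tag{14}
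$$
where $e_0=0$ and $e_{j+1}=4e_j+8\theta$.

For a singleton, take its coordinate view. For the induction step, let $(a',g')$ and $(a'',g'')$ serve the two halves. Map $\nu_{I,a',a''}$ to strings by
$$
\pi=g'(u')+g''(u'').
$$
The resulting measure has at most $K$ atoms and mass at most $2$. The decoding property gives a view $a$ and a map $g$ with $g(a(\pi))=\pi$ outside mass $2\theta$. These choices do not depend on $b$.

Now fix $b$ and consider $\lambda_{I,a',a'',a,b}$. Outside mass $4(e_j+\theta)$, its four recorded values of $a$ and $b$ agree with their values at $g'(u')$ and $g''(u'')$. Outside a further mass $3\theta$, we have $g(a(\pi))=\pi$. On the remaining entries, adding the two halves gives $(u,w)=(a(\pi),b(\pi))$, and so $w=b(g(u))$. Passing to $\mu_{I,a,b}$ costs one more $\theta$. This proves (14).

For the full block, $e_D\le3\theta n^2$. Applying (14) to a clause view shows that $g(u)$ violates that clause on $\mu_a$-mass at most $e_D+\theta\le4n^{-3}$. There are at most $n$ clauses, and $\mu_a$ has mass at least $1-\theta$. So some $g(u)$ satisfies the formula.

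*Conclusion.* Take $s/Z$ copies of the system on disjoint variables. Write each equation as two inequalities, and divide all inequalities by two so that their normals have length at most one.

If the formula is satisfiable, there is an $s$-sparse $0/1$ solution. Otherwise, consider any $k$-sparse vector. Some copy contains at most $K=kZ/s$ of its non-zero entries, and $1\le K\le n^m$. That copy violates an inequality by at least
$$
t=\frac\omega2=\frac s{24n^{43}k}.
$$
Since $\kappa t\le1$, Proposition 2 applies. It gives the gap
$$
\frac{\kappa s}{4608\,n^{86}k^2}>\frac{\kappa s^{1-\eta}}{k^2}.
$$
Repeating constraints brings their number to $s^B$ for any large enough constant $B$. ∎

### Proof of Theorem 4

*Part (a).* Let $\xi=C\sqrt{\log((L+1)/\alpha)/n}$. Let $\theta=c_0/\kappa$, where $c_0\le1/10$ is an absolute constant fixed below. Products of sub-Gaussian variables are sub-exponential. By Bernstein's inequality and a union bound, with probability at least $1-\alpha$ the following hold for all $l$:
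$$
|MSE_l(\beta^*)-R_l(\beta^*)|\le\xi,\qquad\|\nabla MSE_l(\beta^*)-\nabla R_l(\beta^*)\|_\infty\le C\sqrt{A/n}, \tag{15}
$$
$$
|w'(\mathbf X_l'\mathbf X_l/n-\Sigma_l)\tilde w|\le\theta/2\quad\text{for all $k$-sparse unit vectors }w,\tilde w .
$$
The last bound uses a $1/4$-net on each support, with at most $(9p)^{2k}$ pairs in total, and the condition $n\ge C\kappa^2kA$. Splitting a vector into blocks as in (8) extends it, as in [16], to
$$
\big|\|v\|_{(l)}^2-v'\Sigma_lv\big|\le\theta\big(\|v\|^2+\|v\|_1^2/k\big)\quad\text{for all }v. \tag{16}
$$

On the cone in (A1) we have $\|v\|_1^2\le4s\|v\|^2$. Hence (A1) and (A2) hold with $\phi=1/(2\kappa)$ and $M=2$. Run Algorithm 1 with this $\phi$, tolerance $\xi$ and thresholds $f_l+\xi$. By (15), Proposition 1 applies to $\beta^*$.

Let $r=\operatorname{tail}(\bar\beta)$ and $\Delta=\bar\beta-\beta^*$. Then $r^2\le28\kappa s\gamma$ and $\|\Delta\|_1\le\sqrt{2s}\,\|\Delta\|+r$. Proposition 1 and (16) give
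$$
14\gamma\ge(1/\kappa-5\theta)\|\Delta\|^2-2\theta r^2/k ,
$$
so $\|\Delta\|^2\le40\kappa\gamma$. Together with (7), this shows that $v=\hat\beta-\beta^*$ satisfies
$$
\|v\|^2+\|v\|_1^2/s\le C_1\kappa\gamma
$$
for an absolute constant $C_1$ that does not depend on $c_0$.

Choose $c_0\le1/(4C_1)$, and expand the quadratic function $R_l-MSE_l$ around $\beta^*$. By (15) and (16),
$$
R_l(\hat\beta)-MSE_l(\hat\beta)\le\xi+C\sqrt{\frac{\kappa s\gamma A}n}+\theta C_1\kappa\gamma\le\xi+\frac{C\kappa sA}n+\frac\gamma2 .
$$
By (9), $MSE_l(\hat\beta)\le(1+\varepsilon)(f_l+2\xi)-\gamma/2$. Adding the two inequalities cancels $\gamma$. Since $f_l\le1$ and $\xi\le1$, this proves (4). For Algorithm 1(a) the same argument applies with $\varepsilon=0$.

*Part (b).* Take the instances of Theorem 2 with $\kappa=1$, in the form (10). Let $X$ be uniform on $\{-1,1\}^p$ and let $\sigma$ be an independent random sign. Define $P_l$ by
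$$
Y=(2\sigma-X'a_l)/3 ,
$$
and let group $0$ duplicate group $1$. These laws can be sampled exactly. They have $\Sigma_l=I$ and satisfy the sub-Gaussian assumption with an absolute $H$.

We have $R_l(\beta/(3G))=Q_l(\beta)/(9G^2)$. Use the thresholds $f_l=T_l/(9G^2)\le1$. For a satisfiable formula, some $s$-sparse vector meets them all. For an unsatisfiable formula, every $k$-sparse vector exceeds one of them by at least
$$
\frac s{9G^2}=\frac{t^2}{9s}>\frac{cs\log(2+L/k)}{k^2}.
$$
Simulating the samples, running the supposed estimator and computing the risks of its output exactly would therefore place satisfiability in RP. ∎
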